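# A Theory of Memorization in Population-Risk Training

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine where the population-risk training of Litman and Guo (2026) ends when it is run on a fixed dataset. Their gate admits a direction when the squared sum of the per-example gradients exceeds $k=1$ times the sum of their squares; we treat every level $k$. For any architecture, gating confines the motion of the per-example losses to a Lorentz cone. Under squared loss and a nondegenerate tangent kernel, their optimal gate fits all but at most one training example, whatever the labels and however far the kernel drifts. Its guaranteed exponential rate is half that of gradient flow. The diagonal gate also leaves out at most one example on high-dimensional inputs. Lastly, for logistic regression with $n$ examples and $d\gg n$ Gaussian features, we identify the learned function. Diagonal gating follows ordinary gradient flow and stops permanently when the Rayleigh quotient of the kernel at the output gradient crosses $k/(2\log(d/n))$. For uncorrelated examples, memorization has an all-or-nothing transition at $k=2\log(d/n)$.

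## 1 Introduction

An optimizer that moved only where training examples agree might be expected never to fit label noise. Litman and Guo (2026) derive such an optimizer from a leave-one-out estimate of the one-step decrease in population risk. That estimate is unbiased when the batch is independent of the weights and the preconditioner. On a fixed dataset, both are computed from the batch. We ask what gated training converges to in that case, and how many labels it declines to fit.

We work in loss space, with one coordinate per example. The rate matrix behind the gate is the pullback of a Minkowski form on this space. The admissible velocities form a convex cone, so a condition imposed at each instant integrates over the whole run. The objective that the gate maximizes then turns out to drive down the *trimmed* training loss, from which the $k$ worst examples are removed.

For Gaussian features we obtain the full trajectory. A diagonal gate may close almost every coordinate, yet those left open sum to a vector parallel to the ungated gradient. The gate changes only the clock, and the clock stops at an explicit point.

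| Gate | Model | Outcome |
|---|---|---|
| Any | Any | Every leave-$k$-out training loss is monotone (Theorem 3.2) |
| Full | Any, with nondegenerate kernel | At most $k$ examples stay unfitted (Theorem 4.1) |
| Diagonal, $k=1$ | Nondegenerate first layer, input dimension $\ge Cn$ | At most one example stays unfitted (Theorem 4.3) |
| Diagonal | Gaussian features | Gradient flow, stopped at Rayleigh quotient $k/(2\log(d/n))$ (Theorem 5.1) |

## 2 Related Work

**Gradient agreement.** Mahsereci et al. (2017) stop training when the average squared $t$-statistic of the gradient falls below one. Liu et al. (2020) relate the gradient signal-to-noise ratio to one-step generalization. Chatterjee (2020) and Parascandolo et al. (2021) suppress gradient components on which examples disagree, and observe less memorization. The closest work is Litman and Guo (2026, Theorems 6.2 and F.1). Their guarantee concerns one step, and their correction for reused data is a total-variation distance, which is maximal when a fixed sample from a continuous law is replayed. Amir (2026) develops their signal-channel operators for general preconditioned flows. We know of no earlier result identifying the limit of gated training.

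**Reuse of a holdout set.** Up to rounding, our cone with $k=1$ is the acceptance region of the parameter-free Ladder of Blum and Hardt (2015). They describe their adaptive use of this paired $t$-test as a heuristic. Our results describe what happens when an optimizer passes the test at every instant.

**Kernel convergence and random convex geometry.** Theorem 4.1 is a trimmed version of the eigenvalue argument of Du et al. (2019); the trimmed loss is due to Rousseeuw (1984). Theorem 4.3 uses the small-ball method of Koltchinskii and Mendelson (2015). The scale $\sqrt{\log(d/n)}$ is classical for Gaussian polytopes (Gluskin, 1989), and our tracking argument rests on a Dvoretzky-type inequality of Schechtman (2006). Thresholding correlations against the residual norm appears in stagewise pursuit (Donoho et al., 2012). A stopping rule of the form we find is imposed explicitly in LSQR (Paige and Saunders, 1982).

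## 3 Loss Space Dynamics: The Leave-One-Out Cone

Let $\ell_1(w),\dots,\ell_n(w)\ge0$ be $C^2$ per-example losses. Write $L=\sum_i\ell_i$, $g_i=\nabla\ell_i$ and $g=\sum_i g_i$, and let $|\cdot|$ be the Euclidean norm. For an integer $1\le k<n$, define

$$A_k\triangleq gg^\top-k\sum_i g_ig_i^\top .$$

The rate matrix of Litman and Guo on the whole training set is $A_1/(n(n-1))$. For parameter $j$, set

$$S_j=\sum_i(g_i)_j,\qquad V_j^2=\sum_i(g_i)_j^2,\qquad T_j=S_j^2/V_j^2\quad(0/0=0).$$

**Definition 3.1 (Gated runs).** A *gated run* is a locally absolutely continuous path on $[0,\infty)$ with $\dot w=-Mg$ almost everywhere, where $M=M(t)$ is a nonnegative combination of matrices $vv^\top$ with $v^\top A_kv\ge0$.

- The *full gate* is $M=\mathbf 1_{(0,\infty)}(A_k)$. It maximizes $\operatorname{tr}(MA_k)$ over $0\preceq M\preceq I$.
- A *diagonal gate* is $M=\operatorname{diag}(q_j)$ where, for a constant $q_0>0$,

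$$q_0(1-k/T_j)_+\le q_j\le \mathbf 1\{T_j\ge k\},\qquad T_j>T_l\ \Longrightarrow\ q_j\ge q_l. \tag{1}$$

With exact statistics and no numerical stabilizer, the hard and soft masks of Litman and Guo both satisfy (1) with $k=1$. Our statements hold for every run, so uniqueness of solutions is not needed. Define the cone and the trimmed loss by

$$\mathcal C_k\triangleq\Big\{\delta\in\mathbb R^n:\sum_i\delta_i\ge\sqrt k\,|\delta|\Big\},\qquad L^{(k)}\triangleq\min_{|I|=k}\sum_{i\notin I}\ell_i .$$

**Theorem 3.2 (Leave-one-out cone).** Along a gated run, the loss vector satisfies $\ell(s)-\ell(t)\in\mathcal C_k$ for $s\le t$, and it converges as $t\to\infty$. For every set $I$ of at most $k$ examples, almost everywhere,

$$\frac{d}{dt}\sum_{i\notin I}\ell_i\le-\tfrac12\operatorname{tr}(MA_k),\qquad\text{and hence}\qquad \frac{d}{dt}L^{(k)}\le-\tfrac12\operatorname{tr}(MA_k). \tag{2}$$

*Proof.* First take $M=vv^\top$, so that $\delta_i\triangleq-\dot\ell_i=(v^\top g)(v^\top g_i)$. Put $\sigma=\sum_i\delta_i=(v^\top g)^2$ and $\omega=v^\top A_kv\in[0,\sigma]$. Then $k|\delta|^2=\sigma(\sigma-\omega)$, so $\delta\in\mathcal C_k$ and

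$$\sum_{i\in I}\delta_i\le\sqrt k\,|\delta|=\sqrt{\sigma(\sigma-\omega)}\le\sigma-\omega/2 .$$

This is (2). Both conclusions survive nonnegative combinations, and membership in the convex cone survives integration. Finally, $|\dot\ell|\le-\dot L$ and $L\ge0$, so $\ell(t)$ has finite length. ∎

The level $k=1$ is the only one at which the cone contains the coordinate axes. Fitting a single example in isolation is a motion along the boundary of $\mathcal C_1$.

## 4 Memorization under Feature Learning

Take squared loss $\ell_i=\frac12|r_i|^2$, with $r_i=F(w,x_i)-y_i\in\mathbb R^p$. Let $J$ be the stacked output Jacobian and $K_{SS}=JJ^\top$ the tangent kernel. Gradient flow satisfies $L(t)\le L(0)\exp(-2\int_0^t\lambda_{\min}(K_{SS}))$. The full gate satisfies nearly the same bound.

**Theorem 4.1 (The full gate leaves at most $k$ out).** For every $C^2$ network and all labels, a run of the full gate satisfies

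$$L^{(k)}(t)\le L^{(k)}(0)\exp\Big(-\int_0^t\lambda_{\min}(K_{SS}(s))\,ds\Big).$$

If the integral diverges, all but at most $k$ of the residuals tend to zero.

*Proof.* Let $\mu=\lambda_{\min}(K_{SS})$. By (2), it suffices to show $\lambda_{\max}(A_k)\ge2\mu L^{(k)}$ whenever $\mu$ and $L^{(k)}$ are positive. Let $\vartheta$ be the $(k+1)$-st largest $|r_i|^2$, and put

$$\delta_i=\min(|r_i|^2,\vartheta),\qquad \sigma=\sum_i\delta_i=k\vartheta+2L^{(k)}.$$

Let $h$ have blocks $h_i=\delta_ir_i/|r_i|^2$, with $h_i=0$ if $r_i=0$, and set $v=J^\top K_{SS}^{-1}h$. Then $v^\top g_i=\delta_i$ and $|v|^2\le|h|^2/\mu\le\sigma/\mu$. Therefore

$$v^\top A_kv=\sigma^2-k\sum_i\delta_i^2\ge\sigma(\sigma-k\vartheta)=2\sigma L^{(k)}\ge2\mu L^{(k)}|v|^2 .$$

The last claim follows because $\ell(t)$ converges. ∎

The exception does occur.

**Proposition 4.2 (Exactly one is left out).** Take $F(w,x)=w^\top x$, orthonormal inputs, and the full gate with $k=1$. If $|r_1(0)|>|r_i(0)|$ for all $i>1$, then $r_1$ has a nonzero limit and every other residual tends to zero.

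The diagonal gate has far fewer directions available, but a number of parameters proportional to $n$ is already enough.

**Theorem 4.3 (The diagonal gate leaves at most one out).** Let $x_1,\dots,x_n\in\mathbb R^d$ have i.i.d. symmetric entries with variance one and fourth moment at most $\kappa$. There are $c,C>0$, depending only on $\kappa$, such that for $d\ge Cn$ the following holds with probability at least $1-e^{-cd}$.

For every scalar $C^2$ network $F(w,x)=\psi(Wx;w')$ with $w=(W,w')$, all labels, and every run of a diagonal gate with $k=1$,

$$L^{(1)}(t)\le L^{(1)}(0)\exp\Big(-cq_0d\int_0^t\Gamma(s)\,ds\Big),\qquad \Gamma\triangleq\sum_h\min_i\big(\partial_h\psi(Wx_i;w')\big)^2 ,$$

where $h$ ranges over the first-layer units.

For example, take $\psi(u)=\sum_h v_h\sigma(u_h)$ with fixed outer weights and $\sigma'\ge\sigma_0>0$. Then $\Gamma\ge\sigma_0^2|v|^2$ at every width, however far $W$ moves. Proposition 4.2 and Theorem 4.3 are proved in Appendix B.

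## 5 Gated Training Versus Early Stopping

Two questions remain: which level $k$ prevents memorization, and what does the gated model predict at test points? We answer both for Gaussian features with a general kernel.

**The model.** Fix $\kappa\ge1$ and let $n\to\infty$, with $d/n\to\infty$ and $\log d=o(n)$. The inputs are deterministic unit vectors $x_i\in\mathbb R^N$ with $N\le\kappa n$, whose Gram matrix satisfies $\|K\|_{\rm op}\le\kappa$. The labels $y_i\in\{\pm1\}$ are deterministic. Let $Z\in\mathbb R^{N\times d}$ have independent standard Gaussian entries. We train

$$F(w,x)=x^\top Zw$$

from $w=0$, with $\ell_i=f(y_iF(w,x_i))$ and $f(u)=\log(1+e^{-u})$. Each of the $d$ features is thus a Gaussian vector with covariance $K$ on the training set.

The learned function is described by $\theta=Zw/\sqrt n$. On any $n$ test inputs whose Gram matrix has norm at most $\kappa$, the root-mean-square difference between the predictions of $\theta$ and $\theta'$ is at most $\sqrt\kappa\,|\theta-\theta'|$.

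Let $X$ have rows $y_ix_i^\top$, so the margins are $u=\sqrt nX\theta$. Define

$$\mathcal L(\theta)=\frac1n\sum_if(u_i),\qquad a(\theta)=\frac{f'(u)}{\sqrt n},\qquad \rho(\theta)=\frac{|X^\top a|^2}{|a|^2}.$$

Then $\nabla\mathcal L=X^\top a$, and $\rho$ is the Rayleigh quotient of $K$ at the output gradient. Let $\bar\theta(\tau)$ be the gradient flow of $\mathcal L$ from $0$, which is ungated training at infinite width, and write $\bar\rho(\tau)=\rho(\bar\theta(\tau))$. The level $k$ enters through the single number

$$\lambda_*\triangleq\frac{k}{2\log(d/n)},$$

which we assume is at most $\kappa$.

**Theorem 5.1 (Gating is early stopping).** Fix $\varepsilon>0$. Each of the following holds with probability tending to one, simultaneously for all runs of all diagonal gates with a given $q_0$.

**(a) Tracking.** Suppose $\tau_0\le\kappa$ and $\bar\rho\ge\lambda_*+\varepsilon$ on $[0,\tau_0]$. After an increasing change of time, an initial segment of the run stays within $o(1)$ of $\bar\theta$ on all of $[0,\tau_0]$.

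**(b) Stopping.** Suppose there is $\tau_*\in[0,\kappa]$ with $\bar\rho(\tau_*)\ge1/\kappa$ and

$$\begin{aligned}\bar\rho(\tau)&\ge\lambda_*+(\tau_*-\tau)/\kappa &&\text{for }0\le\tau<\tau_*,\\ \bar\rho(\tau)&\le\lambda_*-(\tau-\tau_*)/\kappa &&\text{for }\tau_*\le\tau\le\tau_*+1/\kappa .\end{aligned}\tag{3}$$

Then the run converges, and $|\theta(\infty)-\bar\theta(\tau_*)|\le\varepsilon$.

*Sketch.* For $m\ge n$, the sum of the $m$ largest feature correlations is almost a multiple of the Euclidean norm. Any monotone selection of features therefore moves almost parallel to the gradient, which gives (a). Near $\tau_*$, too few gates are open for this argument. However, the gate demands a minimum decrease in loss for each unit of $\ell_1$ motion, and past $\tau_*$ convexity shows that this decrease is unavailable. The full proof is in Appendix C. ∎

**Corollary 5.2 (Memorization threshold).**

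1. If $\lambda_*\le\lambda_{\min}(K)-\varepsilon$, the limiting training loss $\mathcal L$ tends to $0$ in probability, whatever the labels.
2. If $\lambda_*\ge1+\varepsilon$ and the labels are independent fair signs, the limiting training loss tends to $\log2$ in probability, and $\theta(\infty)\to0$.

For $K=I$ the two conditions meet at $k=2\log(d/n)$. This lies below the Bonferroni level $2\log d$, so a run can open many gates on pure noise and still learn nothing from them. At $k=1$, with $\lambda_{\min}(K)$ bounded below, the gate asymptotically changes neither the training nor the test predictions along any bounded stretch of the gradient-flow path.

Interior stopping also occurs. Let $K$ consist of $2\times2$ blocks with off-diagonal entry $\frac12$, with equal labels on half of the pairs and opposite labels on the rest. The margins solve $\dot u_\pm=(1\pm\frac12)/(1+e^{u_\pm})$, independently of $n$. This gives $\bar\rho(0)=1$ and $\bar\rho'(0)=-\frac18$, so (3) holds with $\tau_*>0$ for every $\lambda_*$ slightly below $1$.

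## 6 Conclusion

On a fixed dataset, maximizing the leave-one-out rate drives down the trimmed training loss, and with a nondegenerate kernel at most one label escapes. On Gaussian features, the diagonal gate is an early-stopping rule whose cutoff falls as the model widens. To hold that cutoff fixed, the level of the gate must grow in proportion to $\log(d/n)$.

## A Summary of Assumptions

| Assumption | Where used | Role |
|---|---|---|
| Continuous time, exact full-data statistics | Throughout | Defines the gated run |
| Squared loss | Section 4 | Relates gradients to the trimmed loss |
| I.i.d. input entries, $d\ge Cn$ | Theorem 4.3 | Keeps a fixed fraction of first-layer gates open |
| Frozen Gaussian features, bounded $\Vert K\Vert_{\rm op}$, logistic loss | Section 5 | Makes almost all denominators $V_j$ agree |
| Transversal crossing (3) | Theorem 5.1(b) | Isolates the stopping point |

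The implemented algorithm of Litman and Guo also uses moving averages, Adam's preconditioner and weight decay, which we do not analyze. Theorem 5.1 does not cover kernels whose top eigenvalue grows with $n$, as is typical for low-dimensional inputs. Our results therefore do not contradict their finite-time experiments.

## B Memorization under Feature Learning: Proofs

### B.1 Exactly One Example

**Intuition.** The full gate shrinks small residuals at a faster relative rate than large ones, so the largest is eventually left alone.

*Proof of Proposition 4.2.* In the basis of inputs, $A_1=rr^\top-\operatorname{diag}(r_i^2)$. Since $A_1\preceq rr^\top$, it has at most one positive eigenvalue $\alpha$. If it has none, then $L^{(1)}=0$ by the proof of Theorem 4.1. By (2) this persists, so $A_1=0$ and the run is constant from then on.

While $\alpha>0$, the eigenvector has entries $r_i/(\alpha+r_i^2)$. Thus, for a scalar $\chi(t)>0$,

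$$\dot r_i=-\frac{\chi r_i}{\alpha+r_i^2},\qquad \sum_i\frac{r_i^2}{\alpha+r_i^2}=1 .$$

The ratios $r_i^2/r_1^2$ for $i>1$ are nonincreasing, so they stay below some $1-\epsilon$. Since $\alpha\le nr_1^2$, we have $(\alpha+r_1^2)/(\alpha+r_i^2)\ge1+\epsilon/(n+1)$. Comparing logarithmic derivatives gives

$$\varrho\triangleq\Big(\sum_{i>1}r_i^2\Big)^{1/2}\le C|r_1|^{1+\epsilon/(n+1)},$$

with $C$ depending on $r(0)$. If $r_1$ tended to zero, in finite or infinite time, we would have $|r_1|>\varrho$ at some earlier time.

Testing $A_1$ on the unit vector $(\operatorname{sgn}r_1,r_2/\varrho,\dots,r_n/\varrho)/\sqrt2$ gives $\alpha\ge|r_1|\varrho$. Hence

$$\frac{d}{dt}\big(|r_1|-\varrho\big)=\frac{\chi\,(\alpha/\varrho-|r_1|)}{\alpha+r_1^2}\ge0 .$$

So $|r_1|$, which is nonincreasing, has a positive limit. Theorem 4.1 sends the other residuals to zero. ∎

### B.2 The Diagonal Gate

**Intuition.** Whatever vector the network backpropagates to a unit, $S_j^2-V_j^2$ is a centered quadratic form in an input column. It is positive with constant probability unless that vector is supported on one example.

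*Proof of Theorem 4.3.* For $a\in\mathbb R^n$, put $\operatorname{tail}(a)=\min_l\sum_{i\ne l}a_i^2$. Let $\xi\in\mathbb R^n$ be distributed as an input column, and set

$$S=\langle a,\xi\rangle,\qquad Q=\sum_{i\ne l}a_ia_l\xi_i\xi_l .$$

Then $\mathbb EQ=0$ and

$$\mathbb EQ^2=2\sum_ia_i^2(|a|^2-a_i^2)\ge2|a|^2\operatorname{tail}(a).$$

Bonami's lemma for degree-two multilinear polynomials in independent symmetric variables gives $\mathbb EQ^4\le\max(\kappa,9)^2(\mathbb EQ^2)^2$ (O'Donnell, 2014, §9.1). Hölder's inequality then yields $\mathbb EQ_+=\frac12\mathbb E|Q|\ge c(\mathbb EQ^2)^{1/2}$. Applying Paley–Zygmund to $Q_+$ and Markov's inequality to $S^2$, we obtain

$$\mathbb P\Big(Q\ge c_1|a|\sqrt{\operatorname{tail}(a)},\ \ S^2\le C_1|a|^2\Big)\ge2c_2 . \tag{4}$$

These events belong to the family $\{Q\ge\vartheta,\ S^2\le C_1|a|^2\}$ indexed by $(a,\vartheta)\in\mathbb R^{n+1}$. A family defined by two inequalities of degree two in $n+1$ parameters has VC dimension $O(n)$ (Goldberg and Jerrum, 1995). By the VC inequality, if $d\ge Cn$ then with probability at least $1-e^{-cd}$, for every $a$ at least $c_2d$ columns lie in the event (4).

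Now $\partial\ell_i/\partial W_{hj}=a_ix_{ij}$, where $a_i=r_i\,\partial_h\psi(Wx_i;w')$. By (1), this weight contributes at least $q_0Q_+^2/S^2$ to $\operatorname{tr}(MA_1)$, evaluated at column $j$. Unit $h$ therefore contributes at least

$$cq_0d\operatorname{tail}(a)\ge2cq_0d\,L^{(1)}\min_i\big(\partial_h\psi(Wx_i;w')\big)^2 .$$

All other parameters contribute nonnegatively. Sum over $h$ and apply (2). ∎

## C Gated Training Versus Early Stopping: Proofs

Write $\zeta=\sqrt{2\log(d/n)}$, so that $k=\lambda_*\zeta^2$. Let $z_j$ be the columns of $Z$, and put $\phi_{ij}=(Xz_j)_i$, which is standard Gaussian. With $\gamma=\nabla\mathcal L(\theta)$, define

$$s_j=\langle z_j,\gamma\rangle,\qquad v_j^2=\sum_ia_i^2\phi_{ij}^2 .$$

The run then satisfies

$$T_j=\frac{s_j^2}{v_j^2},\qquad \dot w_j=-\sqrt n\,q_js_j,\qquad \dot\theta=-\sum_jq_js_jz_j,\qquad \dot{\mathcal L}=-\sum_jq_js_j^2 . \tag{5}$$

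The logistic loss has $|f'|\le1$, $0<f''\le\frac14$ and $|f'''|\le f''$. Hence

$$\big|(f'^2)''\big|\le3f'' . \tag{6}$$

Consequently $a$, $\mathcal L$, $\nabla\mathcal L$, $H\triangleq|a|^2$ and $\nabla H$ are Lipschitz, with constants depending only on $\kappa$. On a ball of fixed radius about $0$, at least half the margins are bounded, so $|a|\ge c$ and $\rho$ is Lipschitz there.

"With high probability" means with probability tending to one. All $o(1)$ terms are uniform over states and runs.

### C.1 Gaussian Estimates

**Intuition.** The run depends on $Z$, so we need estimates that hold at every state at once.

We use Gaussian concentration and the following inequality (Schechtman, 2006; Vershynin, 2018, Theorem 11.1.5). If $G$ is a standard Gaussian matrix, $\xi$ is a standard Gaussian vector, and $\mathsf N$ is a seminorm with $\mathsf N\le b|\cdot|$, then

$$\mathbb E\sup_{x\in\mathcal T}\big|\mathsf N(Gx)-\mathbb E\,\mathsf N(Gx)\big|\le Cb\;\mathbb E\sup_{x\in\mathcal T}|\langle\xi,x\rangle| . \tag{7}$$

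For $\mathcal T$ in the unit ball, the supremum on the left is $b$-Lipschitz in $G$. We also use, for $\xi\in\mathbb R^d$,

$$\mathbb E\sum_{j}(|\xi_j|-\zeta)_+^2\le Cd\,e^{-\zeta^2/2}/\zeta^2=o(n). \tag{8}$$

Let $\Sigma_m(\gamma)$ be the sum of the $m$ largest values $|\langle z_j,\gamma\rangle|$, and let $\mu_m$ be its mean for $|\gamma|=1$. Standard estimates for Gaussian order statistics give $\mu_m\asymp m\sqrt{\log(ed/m)}$, and $\mu_m\sim m\sqrt{2\log(d/m)}$ when $d/m\to\infty$.

**Lemma C.1.** With high probability:

1. For all $m$ and $\gamma$, $\big|\Sigma_m(\gamma)-\mu_m|\gamma|\big|\le C\sqrt{mn}\,|\gamma|$. In particular, $\Sigma_m(\gamma)=(1+o(1))\mu_m|\gamma|$ uniformly for $m\ge n$.
2. For all $w$,
$$\frac{|Zw|}{\sqrt n}\le C\Big(|w|+\frac{\zeta\|w\|_1}{\sqrt n}\Big),\qquad |w|\le C\Big(\frac{\|XZw\|_1}{n}+\frac{\zeta\|w\|_1}{\sqrt n}\Big).$$
3. For every $\theta$, all but at most $\sqrt n$ indices $j$ satisfy $v_j^2=|a|^2+o(1)$.

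*Proof.* (1) Apply (7) to $Z^\top$ on the unit sphere of $\mathbb R^N$, with $b=\sqrt m$. By concentration, each $m$ fails with probability at most $e^{-n}$, and there are $e^{o(n)}$ values of $m$. Since $m\log(ed/m)$ is increasing, the relative error for $m\ge n$ is $O(1/\zeta)$.

(2) Let $\mathcal T_\epsilon=\{|w|\le1,\ \zeta\|w\|_1\le\epsilon\sqrt n\}$. We have

$$|\langle\xi,w\rangle|\le\zeta\|w\|_1+|w|\Big(\sum_j(|\xi_j|-\zeta)_+^2\Big)^{1/2}, \tag{9}$$

so by (8) the expectation on the right of (7) is at most $(\epsilon+o(1))\sqrt n$. Taking $\mathsf N=|\cdot|$ and $\epsilon=1$ gives the first bound by homogeneity.

For the second, take $\mathsf N(x)=\|Xx\|_1\le\sqrt{\kappa n}\,|x|$, for which $\mathbb E\,\mathsf N(Zw)=\sqrt{2/\pi}\,n|w|$. For a small constant $\epsilon$, every unit vector in $\mathcal T_\epsilon$ then has $\|XZw\|_1\ge n/2$. Every other unit vector has $\zeta\|w\|_1>\epsilon\sqrt n$.

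(3) Fix $\eta>0$. For $\alpha\in[0,1]^n$, the quantity $(\frac1n\sum_i\alpha_i\phi_{ij}^2)^{1/2}$ is $\sqrt{\kappa/n}$-Lipschitz in $z_j$. So $|\frac1n\sum_i\alpha_i(\phi_{ij}^2-1)|>\eta$ has probability at most $2e^{-c_\eta n}$, independently over $j$.

A grid of mesh $\eta$ in $[0,1]^n$ has $e^{O(n)}$ points. The probability that some grid point has at least $\sqrt n/2$ failing indices is at most $e^{O(n)}(2de^{-c_\eta n})^{\sqrt n/2}\to0$. Now sandwich $\alpha_i=f'(u_i)^2$ coordinatewise between two grid points, and let $\eta\to0$ slowly. ∎

### C.2 Tracking

**Intuition.** A signed sum of the $m$ features best aligned with $\gamma$ has nearly the largest length that any signed sum of $m$ features can have. Its component along $\gamma$ accounts for that length, leaving almost nothing for other directions.

**Lemma C.2.** Fix $\epsilon>0$ and assume the conclusions of Lemma C.1. At every state with $|a|\ge\epsilon$ and $\rho\ge\lambda_*+\epsilon$, the vector $\nu=\sum_jq_js_jz_j$ makes an angle $o(1)$ with $\gamma$, and $|\nu|\ge|\gamma|$.

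*Proof.* Let $E$ be the exceptional set in Lemma C.1(3). Outside $E$ we have $v_j=(1+o(1))|a|$.

*Many gates are open.* Put $m=\lceil n\zeta\rceil$, so that $\log(d/m)\sim\log(d/n)$. The $m$-th largest $|s_j|$ is at least

$$\frac{\Sigma_{2m}(\gamma)-\Sigma_m(\gamma)}{m}=(1+o(1))\zeta|\gamma| .$$

Thus at least $m-\sqrt n$ indices have $|s_j|\ge(1-o(1))\zeta|\gamma|$ and $k/T_j\le(1+o(1))\lambda_*/\rho$. By (1), these indices have $q_j\ge c$. Hence

$$|\nu||\gamma|\ge\langle\nu,\gamma\rangle=\sum_jq_js_j^2\ge cn\zeta^3|\gamma|^2 . \tag{10}$$

*A few coordinates can be discarded.* Let $c_j=q_j|s_j|$, and let $c^*$ be the $n$-th largest $c_j$ outside $E$. Define

$$\nu'=\sum_{j\notin E}\min(c_j,c^*)\operatorname{sgn}(s_j)z_j=\int_0^{c^*}\nu_{O(x)}\,dx,$$

where $O(x)=\{j\notin E:c_j>x\}$ and $\nu_O=\sum_{j\in O}\operatorname{sgn}(s_j)z_j$.

The difference $\nu-\nu'$ uses a set $I$ of at most $2n$ columns, with coefficients bounded by $|s_j|$. Lemma C.1(2) gives $\|Z_I\|_{\rm op}\le C\zeta\sqrt n$. By (10),

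$$|\nu-\nu'|\le\|Z_I\|_{\rm op}^2|\gamma|\le Cn\zeta^2|\gamma|=o(|\nu|).$$

*Each level set points along $\gamma$.* Fix $O=O(x)$ with $0<x<c^*$, and let $m'=|O|\ge n$. First,

$$|\nu_O|\le\sup_{|e|=1}\Sigma_{m'}(e)\le(1+o(1))\mu_{m'} .$$

If $j\in O$ and $l\notin O\cup E$, then $c_l<c_j$. So either $|s_l|<|s_j|$, or $q_l<q_j$ and hence $T_l\le T_j$. In both cases $|s_l|\le(1+o(1))|s_j|$. It follows that

$$\Sigma_{m'}(\gamma)\le(1+o(1))\sum_{j\in O}|s_j|+\Sigma_{\lceil\sqrt n\rceil}(\gamma).$$

The last term is at most $C(\sqrt{n\log d}+n^{3/4})|\gamma|=o(\mu_{m'})|\gamma|$. Therefore $\langle\nu_O,\gamma\rangle\ge(1-o(1))\mu_{m'}|\gamma|$.

Every $\nu_O$ thus lies in a circular cone of angle $o(1)$ about $\gamma$. This cone is convex, so it contains $\nu'$. ∎

*Proof of Theorem 5.1(a).* The path $\bar\theta$ is bounded on $[0,\tau_0]$, so Lemma C.2 applies throughout a tube of fixed radius around it. While the run is in the tube, define the clock $\dot\tau=|\nu|/|\gamma|\ge1$. Then

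$$\frac{d\theta}{d\tau}=-\nabla\mathcal L(\theta)+o(1).$$

Since $\nabla\mathcal L$ is monotone, $|\theta-\bar\theta(\tau)|\le o(1)\,\tau$. The run therefore stays in the tube until the clock reaches $\tau_0$, which takes finite time. ∎

### C.3 Stopping

**Intuition.** Measure progress by a rescaled $\ell_1$ length $b$. In any direction fixed in advance, the run moves at most $b$. It therefore cannot reduce the loss appreciably more than a gradient-flow arc of length $b$ does. Past $\tau_*$, the gate requires it to do so.

*Proof of Theorem 5.1(b).* Fix a small $\beta>0$, and let $n\to\infty$ with $\beta$ fixed. In this proof, $c$ and $C$ depend only on $\kappa$.

**Step 1: the reference arc.** Put $\theta_*=\bar\theta(\tau_*)$. Let $\hat\theta(b)$, $0\le b\le\beta$, be the gradient flow from $\theta_*$ parametrized by arc length. Write

$$m(b)=|\nabla\mathcal L(\hat\theta(b))|,\qquad e=\frac{\nabla\mathcal L(\theta_*)}{m(0)},\qquad \hat\gamma=\nabla\mathcal L(\hat\theta(\beta)),\qquad \xi=\nabla H(\theta_*).$$

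Since $\bar\rho(\tau_*)\ge1/\kappa$, we have $c\le m(b)\le C$. The unit tangent of the arc is therefore $C$-Lipschitz, and $b\asymp\tau-\tau_*$. Together with (3), this gives

$$H(\hat\theta(b))=H(\theta_*)-b\langle\xi,e\rangle+O(b^2),\qquad \lambda_*H(\hat\theta(b))\ge m(b)^2+cb, \tag{11}$$

$$\langle\hat\gamma,\theta_*-\hat\theta(\beta)\rangle\ge|\hat\gamma|\beta-C\beta^3 . \tag{12}$$

**Step 2: the window.** Apply part (a) with $\tau_0=\tau_*-\beta^4$ to find a time $t_1$ with $|\theta(t_1)-\theta_*|\le C\beta^4$. If $\tau_*\le\beta^4$, take $t_1=0$. For $t\ge t_1$, set

$$b(t)=\frac{\zeta}{\sqrt n}\int_{t_1}^t\|\dot w\|_1,\qquad \Delta=\theta(t)-\theta_*,\qquad D=\mathcal L(\theta(t))-\mathcal L(\theta_*)-m(0)\langle e,\Delta\rangle\ge0 .$$

Let $t_2$ be the first time at which $b=\beta$ or $|w(t)-w(t_1)|=1$. We will show that $t_2=\infty$. All estimates below concern finite $t\in[t_1,t_2]$, where $|\Delta|\le C$ by Lemma C.1(2).

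A coordinate moves only when $|s_j|\ge\sqrt k\,v_j$. So (5) gives

$$\mathcal L(\theta_*)-\mathcal L(\theta(t))\ge\int_{t_1}^t\sqrt{\lambda_*}\,\min_jv_j\;db-C\beta^4 . \tag{13}$$

**Step 3: lower bounds for all denominators.** Put $R=\beta^{-1/8}$, and define

$$\omega_{ij}=\min(\phi_{ij}^2,R),\qquad H_j(\theta)=\sum_ia_i(\theta)^2\omega_{ij},\qquad \xi_j=\nabla H_j(\theta_*).$$

Then $v_j^2\ge H_j$ and $|\xi_j|\le CR$. With $f'_i,f''_i$ evaluated at the margins of $\theta_*$, consider

$$H_j(\theta_*)=\frac1n\sum_i f_i'^2\omega_{ij},\qquad \langle\xi_j,e\rangle=\frac2{\sqrt n}\sum_if'_if''_i\omega_{ij}(Xe)_i,\qquad \frac{\langle\xi_j,z_j\rangle}{\sqrt n}=\frac2n\sum_if'_if''_i\omega_{ij}\phi_{ij}.$$

Each is $CR/\sqrt n$-Lipschitz in $z_j$. Their means are $\bar\omega H(\theta_*)$, $\bar\omega\langle\xi,e\rangle$ and $0$, where $\bar\omega=\mathbb E\omega_{ij}=1-O(\beta^3)$. Since $\log d=o(n)$, with high probability all three are within $o(1)$ of their means for every $j$.

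By (6), $H_j+3R\mathcal L$ is convex. Its tangent inequality at $\theta_*$ gives, for every $j$,

$$v_j^2\ge H(\theta_*)+\langle\xi_j,\Delta\rangle-3RD-C\beta^3 . \tag{14}$$

**Step 4: motion in prescribed directions.** With high probability, every $p$ among $e$, $\hat\gamma$, $\xi_j$ and $e+\sqrt\beta\,\xi_j$, for $j\le d$, satisfies

$$|\langle p,\Delta\rangle|\le b\,|p|+\beta^3 . \tag{15}$$

To see this, note that each $p$ depends on at most one column $z_j$. For that column, $|\langle p,z_j\rangle|=o(\sqrt n)$, by Step 3 and the Gaussian tail bound.

Conditionally on $z_j$, and for $p\ne0$, the variables $\langle p,z_l\rangle/|p|$ with $l\ne j$ are independent standard Gaussians. The Euclidean norm of the excesses of their absolute values over $\zeta$ is a 1-Lipschitz function of them, with mean $o(\sqrt n)$ by (8). By concentration, it is $o(\sqrt n)$ for all $2d+2$ vectors $p$ at once.

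Now (9) and $|w(t)-w(t_1)|\le1$ give $|\langle p,\theta(t)-\theta(t_1)\rangle|\le b|p|+o(1)$. Replacing $\theta(t_1)$ by $\theta_*$ costs at most $CR\beta^4$, which proves (15).

**Step 5: first-order control.** The loss is nonincreasing, so (15) with $p=e$ gives $D\le C\beta$. Then (14), together with (15) for $p=\xi_j$, gives $v_j^2\ge H(\theta_*)-CR\beta$. Since $\lambda_*H(\theta_*)\ge m(0)^2$, inequality (13) yields

$$\mathcal L(\theta_*)-\mathcal L(\theta(t))\ge m(0)\,b-CR\beta^2 .$$

The left side equals $-m(0)\langle e,\Delta\rangle-D$. Using (15) again, and $D\ge0$, we get

$$D\le CR\beta^2,\qquad -\langle e,\Delta\rangle\ge b-CR\beta^2 . \tag{16}$$

**Step 6: the length never reaches $\beta$.** Take $p=e+\sqrt\beta\,\xi_j$, which has $|p|\le1+\sqrt\beta\langle\xi_j,e\rangle+CR^2\beta$. Combining (15) with (16) and dividing by $\sqrt\beta$ gives

$$\langle\xi_j,\Delta\rangle\ge-b\langle\xi_j,e\rangle-CR^2\beta^{3/2}\ge-b\langle\xi,e\rangle-C\beta^{5/4}.$$

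Substituting into (14), and using (11) and (16), we find $v_j^2\ge H(\hat\theta(b))-C\beta^{5/4}$. The second part of (11) then gives

$$\sqrt{\lambda_*}\,\min_jv_j\ge m(b)+cb-C\beta^{5/4}.$$

Suppose $b(t)=\beta$. Since $\int_0^\beta m=\mathcal L(\theta_*)-\mathcal L(\hat\theta(\beta))$, inequality (13) gives

$$\mathcal L(\theta(t))\le\mathcal L(\hat\theta(\beta))-c\beta^2+C\beta^{9/4}.$$

On the other hand, convexity, (12), and (15) with $p=\hat\gamma$ give

$$\mathcal L(\theta(t))\ge\mathcal L(\hat\theta(\beta))+\langle\hat\gamma,\Delta\rangle+\langle\hat\gamma,\theta_*-\hat\theta(\beta)\rangle\ge\mathcal L(\hat\theta(\beta))-C\beta^3 .$$

For small $\beta$ these bounds are incompatible. So $b<\beta$ throughout the window.

**Step 7: the window never ends.** Let $u$ and $u^*$ be the margins at $\theta(t)$ and $\theta_*$. Both have norm at most $C\sqrt n$. Put $U=\frac12\log(1/\beta)$.

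At most $Cn/U^2$ indices have $\max(|u_i|,|u_i^*|)>U$. By Cauchy–Schwarz, they contribute at most $C/U$ to $\|u-u^*\|_1/n$. Since $f''\ge e^{-U}/4$ on $[-U,U]$, the other indices contribute at most $\sqrt{8e^UD}\le C\beta^{1/4}$.

Hence $\|XZ(w(t)-w(t_1))\|_1/n\le C/U$. The two parts of Lemma C.1(2) give

$$|w(t)-w(t_1)|\le C/U<1,\qquad |\Delta|\le C/U .$$

Neither exit condition can occur, so $t_2=\infty$. The run has finite $\ell_1$ length and therefore converges, with $|\theta(\infty)-\theta_*|\le C/\log(1/\beta)$. Choose $\beta$ so that this is at most $\varepsilon$. ∎

### C.4 The Memorization Threshold

*Proof of Corollary 5.2.* (1) Here $\rho\ge\lambda_{\min}(K)\ge\lambda_*+\varepsilon$ everywhere. After enlarging $\kappa$, Theorem 5.1(a) applies with any fixed $\tau_0$.

For every $U>0$ there is a $\theta'$ with all margins equal to $U$ and $|\theta'|^2\le U^2/\varepsilon$. The standard bound for convex gradient flow gives

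$$\mathcal L(\bar\theta(\tau_0))\le\mathcal L(\theta')+\frac{|\theta'|^2}{2\tau_0}\le e^{-U}+\frac{U^2}{2\varepsilon\tau_0},$$

which can be made arbitrarily small. The loss is Lipschitz in $\theta$ and nonincreasing along the run, so the claim follows.

(2) The variable $\bar\rho(0)=y^\top Ky/n$ has mean $1$ and variance at most $2\|K\|_F^2/n^2\le2\kappa/n$. Condition on labels for which $\bar\rho(0)=1+o(1)$. Since $\bar\rho$ is Lipschitz near $0$, condition (3) holds with $\tau_*=0$ after enlarging $\kappa$. Theorem 5.1(b) gives $\theta(\infty)\to0$, and $\mathcal L(0)=\log2$. ∎
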